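# Simulation of adaptive linear information by function values under a Gaussian measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare function values with adaptively chosen continuous linear functionals, such as derivatives and integrals, as information about a continuous Gaussian random function. Let $\lambda\ge2$ and fix $N\ge2$ points. We show that any algorithm using $n$ functionals can be run, by means of $O(n\lambda\log\lambda)$ function values and random numbers, on an identically distributed copy of the function. At each of the $N$ points, the root mean square difference between the function and the copy is $O(\sqrt{(\log N)/\lambda})$ standard deviations. This bounds the average-case advantage of linear information for every problem, linear or not, whose loss is Lipschitz in the supremum norm. Under the $r$-fold integrated Wiener measure the bound is sharp over this class of problems, up to a logarithmic factor.

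For global optimization we prove more. If the paths are Hölder continuous on a cube, function values attain the average error of any algorithm using linear functionals, up to an additive $\delta$, at a cost larger by a factor $O(\log^4(1/\delta)\log\log(1/\delta))$. For general Gaussian measures the factor also involves the logarithm of the size of a discretization. In that form the exponent 4 cannot be lowered below 2, and the result fails for min–max optimization.

**Keywords:** Optimization; Average-case complexity; Gaussian measures; Standard information; Adaptive algorithms

## 1. Introduction

An algorithm for global optimization sees its objective function only through finitely many measurements. These may be function values, derivatives, or more general linear functionals. In this paper we ask how much the kind of measurement matters when the objective is drawn from a Gaussian measure and the error is averaged.

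Most of what is known about the average-case complexity of optimization concerns particular measures; see the survey [14]. For the Wiener measure, adaptive algorithms converge faster than any power of the number of evaluations [4], and $O(\log^2(1/\epsilon))$ evaluations on average give error $\epsilon$ with probability $1-\epsilon$ [9]. For the $r$-fold integrated Wiener measure, Wasilkowski [15] gave an upper bound of order $\epsilon^{-1/(r+1/2)}$, up to a logarithm. Calvin [3] gave a lower bound that is a power of $\log(1/\epsilon)$ and conjectured an upper bound of the same form. His proof gives the algorithm all $r$ derivatives at each evaluation point free of charge. One would like to know how much such a concession can be worth, and what happens if the algorithm may evaluate any linear functional at all.

For linear problems, the power of function values relative to general linear information has been studied extensively. See [11,12,16] for the average case and [7,10] for $L_2$-approximation in the worst case. In that theory one can restrict attention to nonadaptive information and linear algorithms. For optimization, adaption is essential. An arbitrarily small error in one answer can change every later question, so it is not enough to replace each functional by an accurate quadrature or difference formula.

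We instead give the algorithm exact answers about a different function $\tilde f$. This function has the same distribution as the true function $f$, it is close to $f$, and the answers can be computed from a few values of $f$ (Theorem 2.1). No stability of the algorithm is needed, and the construction does not depend on the problem being solved.

Write $e_n^{\rm all}$ for the least average error attainable with $n$ adaptive linear functionals, and $e_m^{\rm std}$ for that with $m$ function values. The simulation bounds $e_m^{\rm std}-e_n^{\rm all}$ whenever the loss is Lipschitz in the supremum norm (Theorem 2.2). Under the $r$-fold integrated Wiener measure, for $m\ge12n$, the bound is

$$e_m^{\rm std}\le e_n^{\rm all}+C\sqrt n\,m^{-r-1}(\log m)^{3/2}. \tag{1.1}$$

Over this class of problems only the logarithmic factor can be improved.

For global optimization the difference tends to zero much faster. Suppose that the variances are at most one, and that $f$ is uniformly approximated to within $\delta/2$ on average by its values at $N$ points. With $L=\log(10N/\delta)$, we prove in Theorem 2.4 that

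$$e_m^{\rm std}\le e_n^{\rm all}+\delta\qquad\text{for } m\ge C\,n\,L^4\log L. \tag{1.2}$$

The constant $C$ is absolute, and the coefficient of $e_n^{\rm all}$ is exactly one. No Markov property, stationarity or nondegeneracy is assumed. We also show that (1.2) is false if the exponent 4 is replaced by a number less than 2, and that it is false with every exponent for min–max optimization (Theorem 2.5).

As in [3], only the cost of information is counted. Our results compare two classes of information; they do not determine the complexity of optimization for a given measure.

The construction adapts three ideas from other subjects. Lemma 3.1 uses the barrier method of Batson, Spielman and Srivastava [2], for which a randomized online version was given in [5]. The weights in Section 3 are updated as in online set cover [1]. The estimate in Lemma 3.3 is a form of Gao's quantum union bound [8]. We are not aware of an earlier simulation theorem of the present kind.

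## 2. Problem formulation

Let $T$ be a compact metric space, possibly finite, and let $F$ be a separable Banach space continuously embedded in $C(T)$. Let $f$ be distributed according to a Gaussian measure $P$ on $F$, which may be degenerate. Denote its mean by $\mu$ and the standard deviation of $f(t)$ by $\sigma(t)$. One example is the measure $P_r$ of [3] on $C^r([0,1])$, $r\ge1$. This is the $r$-fold integrated Wiener measure with prescribed values of $f,f',\dots,f^{(r)}$ at both endpoints.

An *algorithm* $A$ applies functionals from $F^*$ to $f$, one at a time. The next functional, the decision to stop, and the output $A(f)$ are measurable functions of the answers received. The number $n_A(f)$ of functionals used is assumed finite almost surely. The algorithm is *standard* if it uses only function values. A *randomized* algorithm may also use random elements independent of $f$.

A problem is specified by a measurable loss $\ell(a,f)\ge0$, where $a$ is the output. We set

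$$\operatorname{cost}(A)=\mathbb E\,n_A(f),\qquad \operatorname{error}(A)=\mathbb E\,\ell(A(f),f).$$

For $n\ge1$, let $e_n^{\rm all}$ be the infimum of the error over algorithms with $n_A\le n$, and let $e_n^{\rm std}$ be the infimum over standard ones. By Fubini's theorem, allowing randomization changes neither number.

The loss is *$\Gamma$-Lipschitz* if

$$|\ell(a,f)-\ell(a,g)|\le\Gamma\|f-g\|_\infty\qquad\text{for all }a,f,g.$$

*Global optimization* has the 2-Lipschitz loss $f(a)-\min_t f(t)$. *Min–max optimization* on a product set has the 2-Lipschitz loss $\max_y f(a,y)-\min_x\max_y f(x,y)$. Integration, uniform approximation, and the approximation of any Lipschitz operator on $C(T)$ are also covered.

Our main result does not involve a loss.

**Theorem 2.1.** *Let $A$ be an algorithm, let $S\subset T$ have $N$ points, and let $\lambda\ge1$. There exist a randomized standard algorithm $B$, which evaluates $f$ only on $S$, and a random element $\tilde f$ of $F$, defined jointly with the run of $B$, such that:*

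1. *$\tilde f$ has distribution $P$;*
2. *almost surely, $B$ outputs $A(\tilde f)$ and uses at most $\lambda(6+\log\lambda)\,n_A(\tilde f)$ function values;*
3. *with $\eta=12\log(10N)/\lambda$, for all $t\in S$ and $s\in\mathbb R$,*
$$\mathbb E\exp\big(s(\tilde f(t)-f(t))\big)\le\exp\big(s^2\eta\,\sigma^2(t)/2\big). \tag{2.1}$$

To pass from finite sets to $T$, let $N(\delta)$ be the least size of a set $S\subset T$ admitting a measurable map $\pi:T\to S$ with

$$\mathbb E\sup_{t\in T}|f(t)-f(\pi(t))|\le\delta/2. \tag{2.2}$$

This number is finite by dominated convergence. If $T=[0,1]^d$ and some Hölder seminorm of $f$ has finite mean, then $\log N(\delta)=O(\log(1/\delta))$ as $\delta\to0$. For $k\ge0$, put

$$\sigma_k=\inf_{t_1,\dots,t_k}\ \sup_{t\in T}\ \operatorname{Var}\big(f(t)\mid f(t_1),\dots,f(t_k)\big)^{1/2}.$$

**Theorem 2.2.** *Let the loss be $\Gamma$-Lipschitz. If $\lambda\ge1$, $\delta>0$ and $m\ge k+n\lambda(6+\log\lambda)$, then*

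$$e_m^{\rm std}\le e_n^{\rm all}+\Gamma\left(\frac{5\sigma_k\log(10N(\delta))}{\sqrt\lambda}+\delta\right).$$

**Corollary 2.3.** *Let $P=P_r$. There are constants $c,C>0$, depending only on $r$ and the boundary values, such that (1.1) holds for every 1-Lipschitz loss and all $m\ge12n$. For every $n$ there is a 1-Lipschitz loss with $e_n^{\rm all}=0$ and $e_m^{\rm std}\ge c\sqrt n\,m^{-r-1}$ for all $m\ge n$.*

For optimization, the dependence on the additional error is polylogarithmic.

**Theorem 2.4.** *Let $A$ be an algorithm for global optimization.*

(a) *Suppose that the outputs of $A$ lie in a set of $N$ points. Let $0<\rho<1$ and $L=\log(10N/\rho)$. There is a randomized standard algorithm $B$ with*

$$\mathbb P\big(f(B(f))\le y\big)\ge\mathbb P\big(f(A(f))\le y\big)-\rho\qquad\text{for all }y\in\mathbb R.$$

(b) *Suppose that $\sup_t\sigma(t)\le1$. Let $0<\delta<1$ and $L=\log(10N(\delta)/\delta)$. There is a randomized standard algorithm $B$ with*

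$$\operatorname{error}(B)\le\operatorname{error}(A)+\delta.$$

*In both cases $\operatorname{cost}(B)\le C(1+\operatorname{cost}(A))L^4\log L$, where $C$ is an absolute constant. If $n_A\le n$, then $B$ uses at most $CnL^4\log L$ function values. In particular, (1.2) holds.*

The last theorem shows the limits of such comparisons.

**Theorem 2.5.** (a) *There is $c>0$ such that, for all large $n$, some Gaussian measure on a set of at most $2^n$ points, with variances at most one, satisfies for global optimization*

$$e_m^{\rm std}\ge e_n^{\rm all}+1\qquad\text{whenever } m\le c\,n^3/\log^2n.$$

(b) *For every $k\ge2$, some Gaussian measure on a set of $2k$ points, with variances at most one, satisfies for min–max optimization*

$$e_m^{\rm std}\ge e_1^{\rm all}+\frac1{5\sqrt k}\qquad\text{whenever } m\le\frac1{15}\sqrt{k/\log k}.$$

In case (a), Theorem 2.2 gives $e_m^{\rm std}\le e_n^{\rm all}+1/2$ with $m=O(n^3\log n)$. Thus the power of $\log N(\delta)$ in Theorem 2.2 is optimal. Since $L=O(n)$ when $\delta=1/2$, the exponent in (1.2) is at least 2. In case (b), $L=O(\log k)$ when $\delta=1/(10\sqrt k)$, so no power of $L$ suffices.

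We close this section with a simplification used in the proofs. Give $F^*$ the form $\langle x,y\rangle=\operatorname{Cov}(x(f),y(f))$, and identify functionals whose difference has variance zero. This yields an inner product space $H$, with norm $|\cdot|$. For $f$ in the support of $P$, the expression

$$G(x)=x(f-\mu)$$

is well defined and linear on $H$. Apply the Gram–Schmidt procedure to the functionals of $A$ as they are chosen, and skip those whose answers are already determined. We may then assume that $A$ asks for $\xi_i=G(v_i)$, where the $v_i$ are orthonormal and $v_i$ is a function of $\xi_1,\dots,\xi_{i-1}$.

We use the standard description of a Gaussian measure conditioned on adaptive information; see [13, Chapter 6]. The conditional measure is Gaussian, with the same mean and covariance as if the functionals actually chosen had been fixed in advance. In particular, each $\xi_i$ is standard normal given the earlier answers. Given all the answers, $G(y)$ is normal with mean $\sum_i\langle y,v_i\rangle\xi_i$ and variance $|y|^2-\sum_i\langle y,v_i\rangle^2$.

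**Lemma 2.6.** *Let $y$ be a vector of bounded norm that is a function of the answers. Suppose that, whenever the $i$th question is asked, $c_i=\langle y,v_i\rangle$ is determined by $\xi_1,\dots,\xi_{i-1}$. Then $\mathbb E\exp(G(y)-|y|^2/2)=1$.*

**Proof.** The conditional expectation given the answers is $\exp(\sum_i c_i\xi_i-\frac12\sum_i c_i^2)$. This is the terminal value of a martingale that starts at one. The martingale is bounded in $L_2$, because $\sum_i c_i^2\le|y|^2$ is bounded. □

## 3. Proof of Theorem 2.1

We first give a deterministic rule for selecting vectors from a sequence.

**Lemma 3.1.** *Pairs $(x_j,p_j)$ are presented one at a time, where $x_j$ lies in a finite-dimensional Euclidean space, $|x_j|\le1$, and $p_j\ge0$. Each $x_j$ can be irrevocably selected or rejected on arrival so that, at all times, at most $4\sum_jp_j$ vectors have been selected, and*

$$\sum_jp_j\langle x_j,q\rangle^2\le|q|^2 \tag{3.1}$$

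*for every $q$ orthogonal to the selected vectors.*

**Proof.** Let $D$ be the dimension, $s$ the number of selected vectors, and $Y$ their orthogonal complement. We keep the compression of $I-\sum_jp_jx_jx_j^{\mathsf T}$ to $Y$ positive definite, which implies (3.1). Let $M$ be the inverse of this compression, extended by zero on $Y^\perp$. Since $\operatorname{tr}M\ge\dim Y\ge D-s$,

$$\Phi=\operatorname{tr}M-D+2s\ge s.$$

Initially $\Phi=0$. It therefore suffices to process each new pair $(x,p)$ so that $\Phi$ increases by at most $4p$.

Put $a=\langle Mx,x\rangle$ and $b=|Mx|^2$, so that $b\ge a^2$. If $a=0$, then $x\perp Y$, and rejecting $x$ changes nothing. Suppose that $a>0$.

Selecting $x$ replaces $Y$ by $Y\cap x^\perp$, on which the new term vanishes. It replaces $M$ by $M-(Mx)(Mx)^{\mathsf T}/a$, and so changes $\Phi$ by $2-b/a$. Rejecting $x$ preserves positive definiteness if $pa<1$. By the Sherman–Morrison formula, it then changes $\Phi$ by $pb/(1-pa)$.

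If $2pa>1$, select $x$. The change in $\Phi$ is at most $2-a\le1/a<2p$. If $2pa\le1$, then

$$2pa\Big(2-\frac ba\Big)+(1-2pa)\frac{pb}{1-pa}\le p(4a-b)\le p(4a-a^2)\le4p.$$

The left side is a convex combination of the two possible changes. We take the action with the smaller change. □

We now construct $B$. Points with $\sigma(t)=0$ can be omitted from $S$, since (2.1) holds there as soon as $\tilde f$ has distribution $P$. For the other points let $x_t\in H$ be evaluation at $t$ divided by $\sigma(t)$, so that $|x_t|=1$.

Adjoin orthonormal vectors $d_1,e_1,d_2,e_2,\dots$, orthogonal to $H$, and put

$$E_i=H\oplus\operatorname{span}\{d_j,e_j:j\le i\},\qquad E=\bigcup_iE_i.$$

Extend $G$ linearly to $E$ by taking the $G(d_j)$ and $G(e_j)$ to be independent standard normal variables, independent of $f$. The $G(e_j)$ are the random numbers used by $B$. The $G(d_j)$ occur only in the analysis.

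At any moment, let $K$ be the span of all the $e_j$ and of those $x_t$ for which $f(t)$ has been evaluated. Thus $B$ can compute $G(y)$ for every $y\in K$.

The algorithm maintains weights $p_t$, $t\in S$, and an orthogonal map of $E$. Initially the map is $U_0=I$ and $p_t=1/(5N)$. The pairs $(x_t,p_t)$ are presented to the rule of Lemma 3.1. It selects none of them, because their total weight is at most $1/5$.

When $A$ asks its $i$th question $v_i$, the following steps are carried out. Ties are broken by a fixed order on $S$.

1. Put $\bar v_i=\sqrt{1-1/\lambda}\,v_i+\lambda^{-1/2}d_i$ and $a_i=U_{i-1}\bar v_i$. Let $w$ be the component of $a_i$ orthogonal to $K$.
2. While some $t\in S$ satisfies $\lambda\langle x_t,w\rangle^2>|w|^2$, evaluate $f(t)$ and update $K$ and $w$.
3. Put $q_i=w/|w|$. Let $R_i$ exchange $q_i$ and $e_i$ and fix all vectors orthogonal to both. Put $U_i=R_iU_{i-1}$ and $u_i=U_i\bar v_i$. Give $A$ the answer $\xi_i=G(u_i)$.
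4. For each $t\in S$, multiply $p_t$ by $1+\lambda\langle x_t,q_i\rangle^2$. Present $x_t$ to the rule of Lemma 3.1, with weight equal to the increase in $p_t$. Evaluate $f(t)$ if $x_t$ is selected or if $p_t\ge1$.

No point is evaluated twice. When $A$ stops, $B$ returns its output.

We check that Step 3 can be performed. By induction, $U_{i-1}$ maps $E_{i-1}$ onto itself and fixes $d_j$ and $e_j$ for $j\ge i$. Hence $a_i\perp e_i$ and $\langle a_i,d_i\rangle=\lambda^{-1/2}$. Since $d_i\perp K$, throughout Step 2 we have

$$1/\lambda\le|w|^2\le1. \tag{3.2}$$

So $q_i$ is a unit vector in $E_i$, orthogonal to every $e_j$, and the induction continues. Moreover,

$$u_i=(a_i-w)+|w|e_i\in K\cap E_i,$$

so $B$ can compute the answer. For $j>i$, the vector $u_i$ is orthogonal to $q_j$ and $e_j$, and is therefore fixed by $R_j$. Consequently

$$U_j\bar v_i=u_i\qquad\text{for all }j\ge i. \tag{3.3}$$

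In particular, the $u_i$ are orthonormal.

**Lemma 3.2.** *After $n$ questions, at most $n\lambda(6+\log\lambda)$ function values have been used, and*

$$\sum_{i=1}^n\langle x_t,q_i\rangle^2\le\frac{\log_2(10N)}\lambda\qquad\text{for all }t\in S. \tag{3.4}$$

**Proof.** The case $n=0$ is trivial. Each evaluation in Step 2 decreases $|w|^2$ by at least $\langle x_t,w\rangle^2$, and so multiplies it by at most $1-1/\lambda$. By (3.2), Step 2 makes at most $\lambda\log\lambda$ evaluations per question.

The vector $q_i$ is orthogonal to all vectors selected before Step 3. Apply (3.1) to its projection on the span of the $x_t$. For the weights in force before Step 4, this gives

$$\sum_tp_t\langle x_t,q_i\rangle^2\le1.$$

Step 4 therefore increases the total weight by at most $\lambda$, and after $n$ questions the total is at most $1/5+n\lambda$. At most four times this many points have been selected, and at most this many have $p_t\ge1$. Thus Step 4 has made at most $1+5n\lambda\le6n\lambda$ evaluations.

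Step 2 ensures that $\lambda\langle x_t,q_i\rangle^2\le1$, so a weight at most doubles in one update. Once $p_t\ge1$, we have $x_t\in K$ and the weight stops changing. Hence $p_t<2$ always. Since $2^z\le1+z$ on $[0,1]$,

$$2^{\lambda\sum_i\langle x_t,q_i\rangle^2}\le\prod_i\big(1+\lambda\langle x_t,q_i\rangle^2\big)=5Np_t\le10N.\qquad\square$$

The $q_i$ need not be orthogonal, so it is not immediate that (3.4) controls the combined effect of the reflections. The next lemma shows that it does.

**Lemma 3.3.** *After $n$ questions there is a linear isometry $\Theta:H\to E_n$, determined by $v_1,\dots,v_n$, such that $\Theta v_i=u_i$ for $i\le n$ and*

$$|\Theta x_t-x_t|^2\le\eta\qquad\text{for all }t\in S.$$

**Proof.** Fix $x\in H$, and put $z_i=U_ix$ and $\beta_i=\langle z_{i-1},q_i\rangle$. Since $z_{i-1}\perp e_i$, we have $z_i=z_{i-1}+\beta_i(e_i-q_i)$, and so

$$z_n-x=\sum_{i=1}^n\beta_i(e_i-q_i).$$

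Every $q_j$ is orthogonal to every $e_i$. Hence $\beta_i=\langle z_n-x,e_i\rangle$ and $\sum_i\beta_i^2\le|z_n-x|^2$. Using $|z_n|=|x|$ and $x\perp e_i$, we get

$$|z_n-x|^2=2\langle x-z_n,x\rangle=2\sum_i\beta_i\langle q_i,x\rangle\le2|z_n-x|\Big(\sum_i\langle q_i,x\rangle^2\Big)^{1/2}.$$

Therefore

$$|U_nx-x|^2\le4\sum_i\langle q_i,x\rangle^2. \tag{3.5}$$

Next define $Jx=x+\sum_{i\le n}\langle x,v_i\rangle(\bar v_i-v_i)$. This map sends $v_i$ to $\bar v_i$ and fixes the vectors of $H$ orthogonal to all the $v_i$, so it is an isometry. The vectors $\bar v_i-v_i$ are orthogonal, with squared norm $2-2\sqrt{1-1/\lambda}\le2/\lambda$. Thus $|Jx-x|^2\le2|x|^2/\lambda$.

Set $\Theta=U_nJ$. Then $\Theta v_i=u_i$ by (3.3). By (3.4) and (3.5),

$$|\Theta x_t-x_t|\le|Jx_t-x_t|+|U_nx_t-x_t|\le\frac{\sqrt2+2\sqrt{\log_2(10N)}}{\sqrt\lambda}\le\sqrt\eta.\qquad\square$$

It remains to define $\tilde f$. The $u_i$ are orthonormal, and $u_i$ is a function of $\xi_1,\dots,\xi_{i-1}$. Each simulated answer is therefore standard normal given the earlier ones, as in a true run of $A$. In particular, the simulated run stops almost surely. Let $\Theta$ be the isometry at that time.

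The maps $J$ and $R_i$ differ from the identity by finitely many terms of rank one. Hence

$$\Theta x-x=\sum_j\langle x,y_j\rangle y_j'$$

for finitely many $y_j\in H$ and $y_j'\in E$. Let $\mathcal C:F^*\to F$ be the covariance operator of $P$, so that $x(\mathcal Cy)=\langle x,y\rangle$. Define

$$\tilde f=f+\sum_jG(y_j')\,\mathcal Cy_j.$$

Then

$$x(\tilde f-\mu)=G(\Theta x)\qquad\text{for all }x\in F^*. \tag{3.6}$$

We apply Lemma 2.6 to the extended process $G$ and the questions $u_i$. For fixed $x$, the coefficient $\langle\Theta x,u_i\rangle=\langle x,v_i\rangle$ is determined by $\xi_1,\dots,\xi_{i-1}$, and $|\Theta x|=|x|$. It follows that

$$\mathbb E\exp\big(x(\tilde f-\mu)\big)=\exp(|x|^2/2)\qquad\text{for all }x\in F^*.$$

Thus $\tilde f$ has distribution $P$, which is assertion 1.

By (3.6), $v_i(\tilde f-\mu)=G(u_i)=\xi_i$ for every question asked. The simulated run is therefore the run of $A$ on $\tilde f$. Assertion 2 now follows from Lemma 3.2.

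Finally, let $y=s\sigma(t)(\Theta x_t-x_t)$, so that $G(y)=s(\tilde f(t)-f(t))$. The coefficient

$$\langle y,u_i\rangle=s\sigma(t)\langle x_t,v_i-u_i\rangle$$

is again determined by the earlier answers, and $|y|^2\le s^2\sigma^2(t)\eta$ by Lemma 3.3. Lemma 2.6 gives (2.1), and Theorem 2.1 is proved.

## 4. Proofs of Theorem 2.2 and Corollary 2.3

Let $n_A\le n$, and choose $S$ and $\pi$ as in (2.2), with $N=N(\delta)$. Evaluate $f$ at $k$ fixed points, and let $\bar\sigma$ be the largest conditional standard deviation that results. Apply Theorem 2.1 to $A$ under the conditional measure. The resulting algorithm $B$ uses at most $m$ values in all.

The copy $\tilde f$ has the same conditional distribution as $f$, so its unconditional distribution is $P$. Hence

$$\operatorname{error}(B)=\mathbb E\,\ell(A(\tilde f),f)\le\operatorname{error}(A)+\Gamma\,\mathbb E\|f-\tilde f\|_\infty.$$

Both $f$ and $\tilde f$ satisfy (2.2). The maximal inequality for sub-Gaussian variables and (2.1) give

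$$\mathbb E\|f-\tilde f\|_\infty\le\delta+\bar\sigma\sqrt{2\eta\log(2N)}\le\delta+\frac{5\bar\sigma\log(10N)}{\sqrt\lambda}.$$

Taking the infimum over $A$ and over the $k$ points proves Theorem 2.2.

Now let $P=P_r$. Since $\mathbb E\|f'\|_\infty<\infty$, we have $N(\delta)=O(1/\delta)$. Also $\operatorname{Var}(f^{(r)}(t)-f^{(r)}(s))\le|t-s|$. On an interval of length $h$, the remainder after the Taylor polynomial of degree $r$ therefore has standard deviation $O(h^{r+1/2})$. Piecewise interpolation of degree $r$ at equally spaced points reproduces that polynomial, so $\sigma_k=O(k^{-r-1/2})$.

Take $k=\lfloor m/2\rfloor$ and $\delta=m^{-r-1}$. For $m\ge12n$ there is $\lambda\ge1$ with $\lambda(6+\log\lambda)=m/(2n)$, and it satisfies $\lambda\ge m/(2n(6+\log m))$. Theorem 2.2 then gives (1.1).

For the lower bound, divide $[0,1]$ into equal intervals $I_1,\dots,I_n$ and put

$$\ell(a,f)=\sum_{j=1}^n\Big|a_j-\int_{I_j}f(t)\,dt\Big|,\qquad a\in\mathbb R^n.$$

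This loss is 1-Lipschitz, and $e_n^{\rm all}=0$. Given a standard algorithm with $m\ge n$ evaluations, reveal $f,f',\dots,f^{(r)}$ at its evaluation points and at the endpoints of the $I_j$. The pieces of $f$ between consecutive revealed points are conditionally independent. By scaling, the integral over a piece of length $h$ has conditional variance $c_rh^{2r+3}$, where $c_r>0$.

At least half of the $I_j$ consist of at most $2m/n+1\le3m/n$ pieces. By convexity, the integral over such an interval has conditional variance at least $c_rn^{-1}(3m)^{-2r-2}$. The conditional expected loss of any output is thus at least

$$\frac n2\sqrt{\frac{2c_r}{\pi n}}\,(3m)^{-r-1}.$$

This proves Corollary 2.3.

## 5. Proof of Theorem 2.4

A single simulation has an error that decreases only as a power of $\lambda$. We deliberately add a larger, independent perturbation. With constant probability it works in our favor at the output point and outweighs the simulation error.

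**Lemma 5.1.** *Let $A$ have outputs in a set $S$ of $N$ points, and let $L=\log(10N/\rho)$ with $0<\rho<1$. For any Gaussian measure $P$, there is a randomized standard algorithm whose output $\tau\in S$ satisfies*

$$\mathbb P(f(\tau)\le y)\ge0.3\,\mathbb P\big(f(A(f))\le y\big)-\rho/5\qquad\text{for all }y\in\mathbb R.$$

*It uses at most $C\,n_A(\hat f)L^3\log L$ function values, where $\hat f$ has distribution $P$ and $C$ is absolute.*

**Proof.** Put

$$R=\sqrt{2L},\qquad\gamma=\frac1{16R^2},\qquad\lambda=\frac{12\log(10N)}{\gamma^2}.$$

Then $\lambda=O(L^3)$, and $\eta=\gamma^2$ in Theorem 2.1. Draw $h$, independent of $f$, with the distribution of $f-\mu$. For fixed $h$, the map

$$g\mapsto A\big(\mu+\sqrt{1-\gamma}\,(g-\mu)+\sqrt\gamma\,h\big)$$

is an algorithm using linear functionals of $g$. Simulate it by Theorem 2.1.

The copy $\tilde f$ has distribution $P$ given $h$, and so is independent of $h$. By rotation invariance,

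$$\hat f=\mu+\sqrt{1-\gamma}\,(\tilde f-\mu)+\sqrt\gamma\,h,\qquad \hat h=\sqrt\gamma\,(\tilde f-\mu)-\sqrt{1-\gamma}\,h$$

are independent, with the distributions of $f$ and $f-\mu$. The output is $\tau=A(\hat f)$, and the bound on the number of evaluations follows from Theorem 2.1.

Let $\Omega$ be the event that, for all $t\in S$,

$$f(t)-\tilde f(t)\le\gamma R\sigma(t)\qquad\text{and}\qquad\mu(t)-\hat f(t)\le R\sigma(t).$$

By (2.1) and the Gaussian tail bound, $\mathbb P(\Omega^c)\le2Ne^{-R^2/2}=\rho/5$. We have

$$\tilde f=\hat f+(1-\sqrt{1-\gamma})(\mu-\hat f)+\sqrt\gamma\,\hat h,$$

and $0\le1-\sqrt{1-\gamma}\le\gamma$. On $\Omega$, therefore,

$$f(\tau)\le\hat f(\tau)+2\gamma R\sigma(\tau)+\sqrt\gamma\,\hat h(\tau)=\hat f(\tau)+\sqrt\gamma\Big(\frac{\sigma(\tau)}2+\hat h(\tau)\Big).$$

Given $\hat f$, the point $\tau$ is fixed and $\hat h(\tau)$ is centered normal with standard deviation $\sigma(\tau)$. The last parenthesis is thus nonpositive with conditional probability greater than $0.3$. Hence

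$$\mathbb P(f(\tau)\le y)\ge0.3\,\mathbb P\big(\hat f(A(\hat f))\le y\big)-\rho/5,$$

and $\hat f$ has distribution $P$. □

To prove part (a), first evaluate $f$ at a point $\tau_0$ that minimizes $\mu$ on $S$. Then perform $k=\lceil3\log(3/\rho)\rceil$ stages. Before each stage, the distribution of $f$ given all values and random elements used so far is Gaussian. In stage $j$, apply Lemma 5.1 to $A$ under this conditional measure, obtain $\tau_j$, and evaluate $f(\tau_j)$. The algorithm $B$ outputs the best of $\tau_0,\dots,\tau_k$.

The function $\hat f$ of each stage has unconditional distribution $P$. Since $k=O(L)$, both cost bounds of the theorem follow.

Put $b_j=\min_{i\le j}f(\tau_i)$ and

$$D_j(y)=\mathbb P\big(f(A(f))\le y\big)-\mathbb P(b_j\le y).$$

The event $\{b_j>y\}$ is determined before stage $j+1$. Applying Lemma 5.1 conditionally gives

$$\begin{aligned}D_j(y)-D_{j+1}(y)&=\mathbb P\big(b_j>y,\ f(\tau_{j+1})\le y\big)\\&\ge0.3\,\mathbb P\big(b_j>y,\ f(A(f))\le y\big)-\rho/5\\&\ge0.3\,D_j(y)-\rho/5.\end{aligned}$$

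Since $D_0\le1$ and $0.7^3<1/e$, we obtain $D_k(y)\le0.7^k+2\rho/3\le\rho$. This proves part (a).

For part (b), choose $S$ and $\pi$ as in (2.2), with $N=N(\delta)$. Replacing $A$ by $\pi\circ A$ increases the error by at most $\delta/2$. Apply the preceding construction to $\pi\circ A$ with $\rho=\delta^2/(64N)$. The cost is as claimed, because $\log(10N/\rho)\le3\log(10N/\delta)$.

Subtracting a constant from $f$, we may assume that $\mu(\tau_0)=0$, so that $\mu\ge0$ on $S$. Then

$$D_k(y)\le\mathbb P(f(\tau_0)>y)\le e^{-y^2/2}\quad(y>0),$$

$$D_k(y)\le\mathbb P\big(\min_Sf\le y\big)\le Ne^{-y^2/2}\quad(y<0).$$

Together with $D_k\le\rho$, these bounds give $D_k(y)\le\sqrt{\rho N}\,e^{-y^2/4}$. Consequently

$$\operatorname{error}(B)-\operatorname{error}(\pi\circ A)=\int_{-\infty}^\infty D_k(y)\,dy\le4\sqrt{\rho N}=\delta/2.$$

This proves part (b).

## 6. Proof of Theorem 2.5

For part (a), let $n$ be large and put

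$$k=\lceil4096\log n\rceil,\qquad h=\lfloor n/k\rfloor,\qquad a=\frac{10\sqrt{\log n}}{hk}.$$

Let $T$ consist of the strings $s=(s_1,\dots,s_h)$ of blocks $s_i\in\{-1,1\}^k$. A *node* is a prefix $s_{<i}=(s_1,\dots,s_{i-1})$, where $1\le i\le h$. Take independent standard normal vectors $g_\nu\in\mathbb R^k$, one for each node, and independent standard normal variables $Z_s$. Define

$$f(s)=Z_s+aY(s),\qquad Y(s)=\sum_{i=1}^h\langle s_i,g_{s_{<i}}\rangle.$$

The variance of $f(s)$ is $1+a^2hk=1+o(1)$.

*Linear functionals.* For a node $\nu$ and $j\le k$, let $\psi_{\nu,j}(s)$ be the $j$th coordinate of the block following $\nu$ if $s$ extends $\nu$, and zero otherwise. These functions are orthogonal in $\ell_2(T)$. Complete them to an orthogonal basis. The coefficients of $f$ in this basis are independent centered normal variables, and the coefficient of $\psi_{\nu,j}$ has variance at least $a^2$.

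Starting at the empty string, measure the $k$ coefficients of the current node and append the block with the opposite signs. This uses $hk\le n$ functionals. Its output $s$ satisfies

$$\mathbb Ef(s)\le-\sqrt{2/\pi}\,ahk. \tag{6.1}$$

*Function values.* Put $M=\lfloor h/(2048a^2)\rfloor$. This is of order $n^3/\log^2n$, and is at most $n^3$. Consider a standard algorithm with fewer than $M$ evaluations. We may assume that it is deterministic and that it evaluates exactly $M$ distinct points, including its output.

For a node $\nu$, count the evaluated points that extend $\nu$, and subtract the largest number of them that share the next block. Call the result $l_\nu$. It cannot decrease as points are added. We claim that, with probability at least $1-4/n$, every evaluated point $s$ and every node $\nu=s_{<i}$ satisfy

$$|g_\nu|\le2\sqrt k,\qquad\text{and}\qquad\langle s_i,g_\nu\rangle\ge-k/4\ \text{ if }\ 256a^2l_\nu\le1, \tag{6.2}$$

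where $l_\nu$ has its final value.

Fix $i\le h$ and $j_0\le j\le M$. Condition on the first $j_0-1$ values. They determine the $j_0$th point and its node $\nu$ of length $i-1$. Suppose that no earlier point extends $\nu$, and condition also on all $g_{\nu'}$ with $\nu'\ne\nu$. Then $g_\nu$ is still standard normal. Each subsequent evaluation below $\nu$, with next block $w$, reveals $a\langle w,g_\nu\rangle$ plus fresh standard normal noise. Other evaluations reveal only fresh noise.

Let $\hat g$ and $I-Q$ be the conditional mean and covariance of $g_\nu$ just before evaluation $j$. Then

$$I-Q=\Big(I+a^2\sum ww^{\mathsf T}\Big)^{-1},$$

where the sum is over the earlier evaluations below $\nu$. The most frequent block contributes a matrix of rank one to the sum, and by itself gives $\operatorname{tr}Q\le1$. Adding each remaining term increases $\operatorname{tr}Q$ by at most $a^2k$. Thus

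$$\operatorname{tr}Q\le1+a^2k\,l_\nu. \tag{6.3}$$

We bound $\hat g$ by the method of mixtures [6]. For $\zeta\in\mathbb R^k$, computing $\mathbb E\exp\langle\zeta,g_\nu\rangle$ by conditioning gives

$$\mathbb E\exp\big(\langle\zeta,\hat g\rangle-\langle Q\zeta,\zeta\rangle/2\big)=1.$$

Integrate over a standard normal $\zeta$, and use $0\preceq Q\preceq I$ and $\det(I+Q)\le e^{\operatorname{tr}Q}$. This yields

$$\mathbb E\exp\big(|\hat g|^2/4-\operatorname{tr}Q/2\big)\le1.$$

By (6.3), the probability that both $|\hat g|>\sqrt k/8$ and $256a^2l_\nu\le1$ is at most $2e^{-k/512}$.

If $|\hat g|\le\sqrt k/8$ and the $j$th point $s$ extends $\nu$, then $\langle s_i,g_\nu\rangle$ has conditional mean at least $-k/8$ and conditional variance at most $k$. It is below $-k/4$ with conditional probability at most $e^{-k/128}$. Finally, $\mathbb P(|g_\nu|>2\sqrt k)\le e^{-k/2}$. Summing over $i,j_0,j$ bounds the probability that (6.2) fails by $4hM^2e^{-k/512}\le4/n$, as claimed.

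Now let $s$ be the output. The number $l_{s_{<i}}$ is at most the number of evaluated points that first differ from $s$ in block $i$. Hence $\sum_il_{s_{<i}}\le M$, and at most $256a^2M\le h/8$ of the nodes of $s$ have $256a^2l_\nu>1$. When (6.2) holds,

$$Y(s)\ge-h\cdot\frac k4-\frac h8\cdot2k=-\frac{hk}2.$$

The maximum of $|Y|$ over $T$ has $L_2$ norm $O(hk)$, since it is taken over $2^{hk}$ centered normal variables of variance $hk$. By the Cauchy–Schwarz inequality, the event that (6.2) fails contributes $o(hk)$ to $\mathbb EY(s)$. The variables $Z$ at successive distinct evaluation points are independent standard normals, so $\mathbb EZ_s\ge-\sqrt{2\log M}$. Altogether,

$$\mathbb Ef(s)\ge-\big(5+\sqrt6+o(1)\big)\sqrt{\log n},$$

uniformly over the algorithms considered.

Since $10\sqrt{2/\pi}-5-\sqrt6>1/2$, comparison with (6.1) gives $e_m^{\rm std}-e_n^{\rm all}\ge\frac12\sqrt{\log n}$ for $m<M$ and large $n$. Replacing $f$ by $f/2$ makes all variances at most one and proves part (a).

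For part (b), let $Z_1,\dots,Z_k$ be independent standard normal variables, and put $c_j=\mathbb E\max_{i\le j}Z_i$. On $\{0,1\}\times\{1,\dots,k\}$ define

$$f(0,j)=c_k,\qquad f(1,j)=Z_j.$$

Up to a term that does not depend on the algorithm, the error of an output $x\in\{0,1\}$ is $\mathbb E\max_jf(x,j)$.

The average $\bar Z$ is one linear functional. It is independent of the differences $Z_j-\bar Z$, so $\mathbb E(\max_jZ_j\mid\bar Z)=c_k+\bar Z$. Choosing $x=1$ exactly when $\bar Z<0$ gives the expected value $c_k-(2\pi k)^{-1/2}$.

After $m<k$ function values, at least $k-m$ of the $Z_j$ remain independent standard normals. Either output then has conditional expected value at least $c_{k-m}$. The index of the largest $Z_j$ is uniform and independent of the range of the sample, whose mean is $2c_k$. Therefore $c_k-c_{k-m}\le2mc_k/k$. Since $c_k\le\sqrt{2\log k}$,

$$e_m^{\rm std}-e_1^{\rm all}\ge\frac1{\sqrt{2\pi k}}-\frac{2m\sqrt{2\log k}}k\ge\frac1{5\sqrt k}$$

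for $m\le\frac1{15}\sqrt{k/\log k}$. This proves part (b).
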